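\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Ca}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Co}{\mathcal O}
\newcommand{\db}{\bar\partial}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The peak set of stationary shapes for the maximal von Mises stress}
\author{Claude}
\date{Autonomous unpublished manuscript}
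\maketitle

\begin{abstract}
We ask what the nonsmooth optimality condition for the maximal von Mises stress says about the set where this maximum is attained. We work in the plane, along a traction-free $C^{1,\beta}$ curve which is not approached by interior peaks. The Lagrange multiplier has a continuous density there, so a shape whose only peaks are isolated points of such curves is never stationary. If the volume penalty is active, the peaks form locally finitely many arcs and points. The curve is then $C^{1,1/2}$, it is analytic away from the ends of the arcs, and at every end it has a singularity of half-integer order. An example shows that such ends occur and that the exponent $1/2$ is sharp.
\end{abstract}

\section{Introduction}
Machine parts tend to fail where the stress is largest, and designers have long tried to spread this peak along the surface. Neuber \cite{Ne} put forward the hypothesis that a contour is optimal when the stress is constant along its endangered zone. Holes with constant boundary stress were computed in \cite{Ch}. In \cite{Wh,Ba} maximum principles are used to show that such holes are optimal under certain uniform loads, and a less restrictive criterion is studied numerically in \cite{Vi}. These works start from a prescribed stress distribution or treat special configurations. We know of no result which deduces the structure of the fully stressed zone from optimality.

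Necessary conditions for shape functionals of maximum type were derived in \cite{St}. Baumann and Sturm \cite{BS} obtained them for the maximal von Mises stress with a volume penalty: zero has to lie in the closed convex hull of the gradients attached to the peak points. They report that the peak was a single point in every iteration of their computations, and they propose to study the adjoint state in a very weak sense. As for other pointwise gradient constraints \cite{CF}, the multiplier is a priori only a measure. The opposite problem of maximising the peak stress in torsion over convex sets is treated in \cite{BBN}.

In this paper we ask which sets can be the peak set of a shape satisfying the condition of \cite{BS}, and what the boundary looks like where this set ends. For a traction-free curve $S$ in the plane, away from interior peaks, the answer is the following.
\begin{itemize}
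\item The multiplier has a H\"older continuous density on $S$ (Theorem~\ref{thm:mult}).
\item If the volume differs from its target, the peaks on $S$ form locally finitely many arcs and points. Beyond the end of an arc the stress drops like $t^{k+1/2}$ in the arclength $t$, where $k$ is even if the volume is too large and odd if it is too small. The curve is $C^{1,1/2}$, it is not $C^\infty$ at any such end, and it is analytic elsewhere (Theorem~\ref{thm:main}).
\item There is a stationary shape with a hole on which such ends occur with $k=0$ (Theorem~\ref{thm:ex}).
\end{itemize}
Thus a smooth curve which carries part of the multiplier is uniformly stressed, and this fails without smoothness.

The main step is an exact identity (Lemma~\ref{lem:H}) which turns the optimality system into a Signorini problem for the multiplier and the stress deficit. The tools applied to it are classical. Squaring a complex gradient to count contact intervals is Lewy's idea \cite{L2}, as is reflection by means of a differential equation \cite{L1}. The expansion at a zero follows Hartman and Wintner \cite{HW}. Finiteness of branching points in planar Bernoulli problems has been proved in \cite{DSV,FSV}, also by reduction to thin obstacle problems. There the constraint restricts the position of the boundary, whereas here it restricts the stress.

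\subsection*{Problem description}
We take the planar setting of \cite{BS} with smooth loads $f,g$. Let $\Omega\Subset\mathsf D\subset\mathbb R^2$ be a bounded Lipschitz domain, $\Gamma\subset\partial\Omega$ a compact set of positive length, $\omega\supset\Gamma$ open and $K:=\overline{\Omega\setminus\omega}$. The state $u\in H^1_\Gamma(\Omega)^2$ vanishes on $\Gamma$ and solves
\[
\mathcal E(u,\phi):=\int_\Omega\sigma(u):\eps(\phi)=\int_\Omega f\cdot\phi+\int_{\partial\Omega\setminus\Gamma}g\cdot\phi\quad\text{for all }\phi\in H^1_\Gamma(\Omega)^2,
\]
where $\sigma(u)=A\eps(u)=2\mu\eps(u)+\lambda\tr\eps(u)I_2$ and $\lambda,\mu>0$. With $\sigma=\sigma(u)$ and $B\eps=6\mu\eps+(\lambda-2\mu)(\tr\eps)I_2$, the squared von Mises stress is
\[
\sigma_M^2=B\eps(u):\eps(u)=b_1(\tr\sigma)^2-b_2\det\sigma,\qquad b_2=\frac3\mu,\quad 4b_1=b_2+\frac1{\lambda+\mu}.
\]
Given $V,\alpha>0$ and $\delta\ge0$, the cost is
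\[
J(\Omega)=(|\Omega|-V)^2+\alpha\max\{M-\delta,0\},\qquad M:=\max_K\sigma_M^2 .
\]
We call $\Ca:=\{\sigma_M^2=M\}\cap K$ the \emph{peak set} and write $\ell:=2(|\Omega|-V)$.

\paragraph{Structure of the paper} Section~\ref{sec:opt} contains the assumptions and the complex notation. Section~\ref{sec:adj} treats the adjoint state and the multiplier, and Section~\ref{sec:peak} the peak set. The example is built in Section~\ref{sec:ex}.

\section{Optimality condition and complex potentials}\label{sec:opt}
\begin{assumption}\label{A}
$M>0$, and $\partial\Omega$ is of class $C^{1,\beta}$ near $K$ for some $\beta>0$.
\end{assumption}
We may take $\beta$ irrational and less than $1/2$. We use the Schauder estimate for the traction problem \cite[Ch.~6]{Mo}. Suppose $\mathcal E(w,\phi)=\int_\Omega(\mathsf G:\nabla\phi+f_1\cdot\phi)+\int_{\partial\Omega}g_1\cdot\phi$ for all $\phi$ supported near a compact set $K'\subset K$, and let $0<\gamma\le\beta$. Then the $C^{1,\gamma}$ norm of $w$ on $K'$ is bounded by its $H^1$ norm and the $C^\gamma$ norms of the data near $K'$.

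For a deformation field $X$ and a displacement $w$ put
\begin{gather*}
\dot\sigma=A\big(\eps(w)-\operatorname{sym}(\nabla u\nabla X)\big),\qquad \Sigma[X,w]=\dot\sigma+\sigma(\Div X\,I_2-\nabla X^\top),\\
Q[X,w]=2b_1\tr\sigma\tr\dot\sigma-b_2\operatorname{cof}\sigma:\dot\sigma .
\end{gather*}
If $\dot u$ is the material derivative of $u$, then $Q[X,\dot u]$ is that of $\sigma_M^2$. When the loads vanish near $\supp X$, the field $\dot u\in H^1_\Gamma(\Omega)^2$ is determined by $\int_\Omega\Sigma[X,\dot u]:\nabla\phi=0$ for all $\phi$ \cite[Section 2]{BS}. For smooth $X$ the difference quotients converge to $\dot u$ in $C^1(K)$ by the Schauder estimate. So the formula of \cite[Section 3]{BS} applies, and it can be written as
\[
DJ(\Omega)(X)=\ell\int_\Omega\Div X+\max_\mm\int Q[X,\dot u]\,d\mm .
\]
Here $\mm$ ranges over the nonnegative measures on $\Ca$ of mass $\alpha$ if $M>\delta$, of mass at most $\alpha$ if $M=\delta$, and of mass $0$ if $M<\delta$.

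\begin{definition}
$\Omega$ is \emph{stationary} if $DJ(\Omega)(X)\ge0$ for all $X\in C_c^\infty(\mathsf D\setminus\bar\omega)^2$.
\end{definition}
Local minimisers are stationary. The above measures form a convex, weakly-$*$ compact set. By separation, $\Omega$ is stationary if and only if one of them, called a \emph{multiplier}, satisfies
\begin{equation}\label{eq:kkt}
\ell\int_\Omega\Div X+\int Q[X,\dot u]\,d\mm=0\quad\text{for all }X\in C_c^\infty(\mathsf D\setminus\bar\omega)^2.
\end{equation}
Approximation in $C^{1,\beta/2}$ extends this to fields of class $C^{1,\beta}$.

\begin{assumption}\label{B}
$S$ is a connected, relatively open subset of $\partial\Omega\setminus\bar\omega$. It has a neighbourhood in which $f=g=0$ and which contains no point of $\Ca\cap\Omega$.
\end{assumption}
Until the end of Section~\ref{sec:peak}, $\Omega$ is stationary with multiplier $\mm$, and both assumptions hold. Rescaling the loads and $\mm$ in \eqref{eq:kkt}, we arrange $M=4b_1$.

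Identify $\mathbb R^2$ with $\mathbb C$, and let $D_r$ be the disc $|\zeta|<r$ and $D_r^+$ its upper half. Near a given point of $S$ we parametrise $\Omega$ by a conformal map $z(\zeta)$, $\zeta=x+iy\in D_3^+$, which sends the real axis into $S$ and $0$ to that point. By the Kellogg--Warschawski theorem, $z$ is $C^{1,\beta}$ up to the axis and $z'\neq0$. The symbols $\partial,\db$ and primes refer to $\zeta$, or to $x$ for functions on the axis. H\"older classes are meant up to the axis.

There are holomorphic Kolosov--Muskhelishvili potentials $\varphi,\psi$ \cite{Mu} such that, with $\varkappa=(\lambda+3\mu)/(\lambda+\mu)$ and
\[
\Phi=\varphi'/z',\qquad s=\Phi+\bar\Phi,\qquad \theta=\bar\varphi+\bar z\Phi+\psi,
\]
we have
\begin{equation}\label{eq:km}
2\mu u=(\varkappa+1)\varphi-\bar\theta,\qquad \tr\sigma=2s,\qquad \sigma\nu\,|dz|=-i\,d\bar\theta .
\end{equation}
The last formula holds along any curve with unit tangent $\tau$ and normal $\nu=-i\tau$. Since $\Phi$ is a fixed linear function of $\nabla u$, we have $\Phi\in C^\beta$ and $\theta\in C^{1,\beta}$. Moreover $\db\theta=s\bar z'$. We choose the constants so that $\theta=0$ on the axis. There
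\begin{equation}\label{eq:axis}
\partial\theta=-s\bar z',\qquad\sigma=2s\,\tau\otimes\tau,\qquad\sigma_M^2=4b_1s^2 .
\end{equation}
We freely use the Plemelj--Privalov theorem and the fact that a holomorphic function $h$ is $C^\gamma$, $0<\gamma<1$, exactly when $h'=O(y^{\gamma-1})$.

\begin{lemma}\label{lem:dbar}
Let $F\in C^1(D_r^+)$ grow at most like a power of $1/y$, and let $\db F\in C^\beta$. If the distributional boundary value of $\Re F$ is $C^{1,\beta}$, then $F\in C^{1,\beta}$ on smaller half discs, with the corresponding estimate.
\end{lemma}
\begin{proof}
Subtract the area Cauchy transform of a $C^\beta$ extension of $\db F$, and then a Schwarz integral. Both are $C^{1,\beta}$. What remains is holomorphic with vanishing real part on the axis, so it extends by reflection.
\end{proof}

\section{Very weak adjoint state}\label{sec:adj}
For complex $\vartheta\in C_c^{1,\beta/2}(-2,2)$ let $w_\vartheta\in H^1_\Gamma(\Omega)^2$ be the displacement caused by the traction $g_\vartheta=-i\bar\vartheta'/|z'|$ on $S$. By the Schauder estimate,
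\[
\Im\langle T,\vartheta\rangle:=\int Q[0,w_\vartheta]\,d\mm+2b_2\int_Ss\,g_\vartheta\cdot\nu\,d\mm
\]
defines a complex linear functional $T$, bounded in the $C^{1,\beta/2}$ norm. It plays the role of the tangential derivative of the adjoint displacement.

\begin{lemma}\label{lem:had}
Outside $\supp\mm$, $W:=T/z'$ is continuous and $s(W+\bar W)=\ell$.
\end{lemma}
\begin{proof}
Let $U$ be a small disc centred on $S$ with $\bar U\cap\supp\mm=\emptyset$. Consider the closed space of those $w\in H^1_\Gamma(\Omega)^2$ which solve the homogeneous problem outside $\bar U$. On it $\int Q[0,w]\,d\mm$ is bounded, and hence equals $\mathcal E(w,q)$ for some $q$. Taking $w$ supported in $U$ shows that $q$ solves the homogeneous problem in $U$, so it is $C^{1,\beta}$ there. Taking $w=w_\vartheta$ gives $\Im\langle T,\vartheta\rangle=\int g_\vartheta\cdot q\,|dz|=\Im\int q'\vartheta\,dx$, that is, $T=q'$.

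For $X$ supported in $U$, the second term in \eqref{eq:kkt} is
\[
\mathcal E(\dot u,q)=\int_\Omega\big(\nabla u^\top\sigma(q)+\nabla q^\top\sigma-(\sigma:\eps(q))I_2\big):\nabla X=-\int_S\sigma:\eps(q)\,X\cdot\nu\,|dz|,
\]
since the matrix in brackets is continuous and divergence free. Hence $\ell=\sigma:\eps(q)=2s\Re W$.
\end{proof}

On $\supp\mm$ we test \eqref{eq:kkt} with holomorphic deformations. Let $m$ be the pull-back of $16b_1s\,\mm$ to the axis. Fix $\eta\in C_c^\infty(D_2)$ with $\eta=1$ on $D_1$, and put $E=\overline{D_2^+}\setminus D_1$.

\begin{lemma}\label{lem:test}
There are bounded real linear functionals $R_1,R_2,R_3$ on $C^\beta(E)$ with the following property. Let $X\in C^{1,\beta}$ and $\dot\Phi,\dot\psi\in C^\beta$ be holomorphic in $D_2^+$, set
\[
\dot\varphi=\int_{-2}^\zeta(\dot\Phi\,dz+\Phi\,dX),\qquad\vartheta=\overline{\dot\varphi}+\bar z\dot\Phi+\bar X\Phi+\dot\psi,
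\]
and assume $\vartheta\in C^{1,\beta}$. Then
\begin{equation}\label{eq:test}
\ell\Im\int\eta\bar Xz'\,dx+\Re\int\eta\dot\Phi\,dm-\Im\langle T,\eta\vartheta\rangle=R_1(X)+R_2(\dot\varphi)+R_3(\vartheta).
\end{equation}
\end{lemma}
\begin{proof}
On compact subsets of $D_2^+$, the chart $z+tX$ and the potentials $\varphi+t\dot\varphi$, $\psi+t\dot\psi$ define solutions of the Lam\'e system for small $t$. Differentiate \eqref{eq:km} at $t=0$. For $2\mu w=(\varkappa+1)\dot\varphi-\bar\vartheta$ we get $\tr\dot\sigma=4\Re\dot\Phi$ and $\Sigma[X,w]=\Sigma_\vartheta$, where $\Sigma_\vartheta$ is the divergence free matrix field with $\Sigma_\vartheta\nu|dz|=-i\,d\bar\vartheta$ along all curves.

Consequently $\mathsf G=\Sigma_{\eta\vartheta}-\Sigma[\eta X,\eta w]$ is supported in $E$, and it is linear in the values of $X,\dot\varphi,\vartheta$ with $C^\beta$ coefficients. The material derivative in the direction $\eta X$ is
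\[
\dot u=\eta w-w_{\eta\vartheta}+w_{\mathsf G},\qquad\text{where }\mathcal E(w_{\mathsf G},\phi)=\int_\Omega\mathsf G:\nabla\phi\ \text{ for all }\phi.
\]
On $S$ we have $\operatorname{cof}\sigma=2s\,\nu\otimes\nu$ and $\nu\cdot\dot\sigma\nu=\nu\cdot\Sigma\nu$. Up to terms containing $\nabla\eta$, this gives
\[
Q[\eta X,\eta w]=16b_1s\,\eta\Re\dot\Phi-2b_2s\,g_{\eta\vartheta}\cdot\nu .
\]
By Assumption~\ref{B}, $\mm$ does not charge $z(D_2^+)$. Insert these formulas into \eqref{eq:kkt}. The terms containing $\nabla\eta$ or $w_{\mathsf G}$ form the right hand side of \eqref{eq:test}.
\end{proof}

For a distribution $F$ with compact support in $\mathbb R$ write $\Cc F(\xi)=\frac1{2\pi i}\langle F,(x-\xi)^{-1}\rangle$. Let $\Co$ be the space of holomorphic functions on $D_1$. We write $F\in\mathcal H$ if $\Cc F$ continues holomorphically from the lower half plane to $D_1$. By the jump relation, $F$ is then on $(-1,1)$ the boundary value of a holomorphic function on $D_1^+$. We denote it by $F$ again, and $\Cc F-F\in\Co$. The formula
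\[
\langle P,h\rangle:=-\Big\langle T,\eta\int_{-2}^xh\Big\rangle
\]
defines a bounded functional on $C^{\beta/2}[-2,2]$, with $P'=T$ on $(-1,1)$.

\begin{lemma}\label{lem:rel}
We have (i) $P\in\mathcal H$, (ii) $i\eta m-\bar Pz'-\eta\bar zT\in\mathcal H$, and (iii) $\Phi P'+(\Cc(\bar\Phi P))'-\ell z'\in\Co$.
\end{lemma}
\begin{proof}
ad (i): Write $\Im\langle T,\eta\vartheta\rangle+R_3(\vartheta)=\Im L(\vartheta)$ with $L$ complex linear. The functional $L$ depends only on the restriction of $\vartheta$ to $[-2,2]\cup E$. By \eqref{eq:test} with $X=\dot\Phi=0$, it annihilates $(\zeta-\xi)^{-1}$ for $\Im\xi<0$. Hence $\eta T$ and $P$ belong to $\mathcal H$, and
\begin{equation}\label{eq:L}
2\pi i\,P'(\xi)=L\big((\zeta-\xi)^{-1}\big)\quad\text{for }\xi\in D_1^+ .
\end{equation}
ad (ii): Take $X=\dot\psi=0$ and $\dot\Phi=c/(\zeta-\xi)$ with $c\in\mathbb C$ and $\Im\xi<0$. The left hand side of \eqref{eq:test} is $\Im\langle i\eta m-\bar Pz'-\eta\bar zT,\dot\Phi\rangle$. The right hand side continues real analytically to $\xi\in D_1$, because $\dot\varphi|_E$ can be computed along paths in $E$. A real analytic continuation of a holomorphic function is holomorphic.

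\noindent ad (iii): For $\xi\in D_1^+$ take $\dot\Phi=0$, $X=\bar c/(\zeta-\bar\xi)$ and $\dot\psi=-c(\Phi-\Phi(\xi))/(\zeta-\xi)$. Then
\[
\vartheta=\overline{\dot\varphi}+\Big(\bar X-\frac c{\zeta-\xi}\Big)\Phi+\frac{c\,\Phi(\xi)}{\zeta-\xi}.
\]
The middle term vanishes on the axis, and $\vartheta\in C^{1,\beta}$ because $y\Phi\in C^{1,\beta}$. On $E$ the first two terms are real analytic in $\xi\in D_1$. To the third we apply \eqref{eq:L}. It follows that
\[
\Im\Big(2\pi i\,c\,\big[\ell\,\Cc(\eta z')-(\Cc(\bar\Phi P))'-\Phi P'\big](\xi)\Big)
\]
continues real analytically to $D_1$ for every $c$. Finally $\Cc(\eta z')-z'\in\Co$.
\end{proof}

The multiplier does not appear in (iii). This is why $P$ is much better than one would expect of an adjoint state with measure data.

\begin{lemma}\label{lem:reg}
Let $0<\gamma<1$, let $\Phi,h\in C^\gamma$ be holomorphic in $D_2^+$, and assume $\Re\Phi(0)\ne0$. Let $P\in\mathcal H$ be bounded on $C^{\gamma/2}[-2,2]$. If $\Phi P'+(\Cc(\bar\Phi P))'-h\in\Co$, then $P\in C^{1,\gamma}$ near $0$.
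\end{lemma}
\begin{proof}
Let $\xi=t+iy$ be close to $0$, with $y>0$. Since $\Cc P-P\in\Co$,
\begin{equation}\label{eq:comm}
s(\xi)P'(\xi)=-\frac1{2\pi i}\langle P,e_\xi\rangle+O(1),\qquad e_\xi(x)=\frac{\overline{\Phi(x)}-\overline{\Phi(\xi)}}{(x-\xi)^2}.
\end{equation}
We have $|e_\xi(x)|\le C|x-\xi|^{\gamma-2}$, and $|e_\xi(x)-e_\xi(\tilde x)|\le C|x-\tilde x|^\gamma|x-\xi|^{-2}$ if $|x-\tilde x|\le y/2$. So for $|a|\le1$ supported near $0$, the function $\int a(t)e_{t+iy}\,dt$ has $C^{\gamma/2}$ norm at most $Cy^{\gamma/2-1}$. By duality $\int|P'(t+iy)|\,dt\le Cy^{\gamma/2-1}$. This is integrable in $y$, so the boundary value of $P$ is integrable near $0$.

As $e_\xi$ extends holomorphically below the axis, its integral over a fixed interval $I$ around $0$ is $O(1)$. Hence for every constant $c$
\[
|P'(\xi)|\le C(1+|c|)+C\int_I|P(x)-c|\,|x-\xi|^{\gamma-2}\,dx .
\]
Take $c=0$ and integrate in $y$ to get $|P(t)|\le C+C\int_I|P(x)||x-t|^{\gamma-1}dx$. Finitely many applications of Young's inequality on shrinking intervals show that $P$ is bounded. Then $P'=O(y^{\gamma-1})$, so $P\in C^\gamma$. With $c=P(\xi)$ the estimate improves $C^{\gamma_1}$ to $C^{\gamma_1+\gamma}$ if $\gamma_1+\gamma<1$, and to Lipschitz continuity if $\gamma_1+\gamma>1$. Thus $P$ is Lipschitz. Differentiating the hypothesis and again subtracting $P(\xi)$, we obtain
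\[
sP''(\xi)=h'-\Phi'P'-\frac1{\pi i}\Big\langle P,\frac{e_\xi}{x-\xi}\Big\rangle+O(1)=O(y^{\gamma-1}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mult}
On $S$ we have $\mm=\rho\,|dz|$ with $\rho$ locally of class $C^\beta$. More precisely, if $s(0)\neq0$, then $P$ and $m$ are $C^{1,\beta}$ near $0$, and there are holomorphic $\psi_1,\psi_2$ such that
\begin{equation}\label{eq:ThXi}
\Theta=\overline{\textstyle\int\Phi\,dP}+\Phi\bar P-\ell\bar z+\psi_1,\qquad\Xi=\bar Pz'+\bar zP'+\psi_2
\end{equation}
are $C^{1,\beta}$ near $0$ and satisfy $\Theta=0$ and $\Xi=im$ on the axis.
\end{theorem}
\begin{proof}
If $s(0)=0$, then $\mm$ vanishes near $z(0)$. Otherwise Lemmas~\ref{lem:rel} and \ref{lem:reg} give $P\in C^{1,\beta}$. Item (ii) of Lemma~\ref{lem:rel} provides $\psi_2$ with $\Xi=im$ in the sense of distributions. Integrating item (iii) and using the jump relation shows that $\int\Phi\,dP+\bar\Phi P-\ell z$ is the boundary value of a function holomorphic below the axis. Its reflection is $-\psi_1$. Now
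\[
\db\Theta=s\bar P'-\ell\bar z',\qquad\db\Xi=|z'|^2(W+\bar W),\qquad W=P'/z',
\]
are $C^\beta$, and $\Re\Theta=\Re\Xi=0$ on the axis. So Lemma~\ref{lem:dbar} applies.
\end{proof}

\begin{corollary}\label{cor:single}
Let $\Omega$ be any shape satisfying Assumption~\ref{A} with $M>\delta$. Suppose that all its peaks lie on $\partial\Omega$, outside $\bar\omega$ and the supports of the loads. If $\Ca$ contains no arc, for instance if it is finite, then $J$ has a descent direction at $\Omega$.
\end{corollary}
\begin{proof}
Otherwise there is a multiplier of mass $\alpha$. Assumption~\ref{B} holds near each peak, so it has a continuous density, which must be positive on some arc.
\end{proof}

\section{Structure of the peak set}\label{sec:peak}
In this section $\ell\ne0$. Then $s$ has no zero on $S$ by Lemma~\ref{lem:had}. Reversing the loads if necessary, we have $0<s\le1$. On the axis the deficit $v:=1-s$ and the multiplier satisfy
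\[
v\ge0,\qquad m\ge0,\qquad vm=vm'=0 .
\]

\begin{lemma}\label{lem:H}
Let $h_1=e^{-\Phi}z'(W+\ell(1-\Phi))$, $h_2=e^{-\Phi}z'$ and $\kappa=\ell|z'|^2(1+1/s)$. On a small half disc there is a function $H\in C^\beta$, of class $C^1$ for $y>0$, with
\[
H=\kappa v-im'\ \text{ on the axis},\qquad|\db H(\zeta)|\le C\big(|h_1'(\zeta)|+|h_2'(\zeta)|\big)v(x)\le Cy^{\beta-1}v(x).
\]
\end{lemma}
\begin{proof}
We use $e^\Phi$ as an integrating factor and set
\[
U_1=e^\Phi\bar z+\int e^\Phi d\psi,\qquad U_2=e^\Phi\big(\bar P+\ell(\Phi-1)\bar z\big)+\int e^\Phi(d\psi_1+\ell\Phi\,d\psi).
\]
Since $\partial\theta=\bar z\Phi'+\psi'$ and $\partial\Theta=\bar P\Phi'+\psi_1'$, we find
\begin{align*}
\partial U_1&=e^\Phi\partial\theta,&\db U_1&=e^\Phi\bar z',\\
\partial U_2&=e^\Phi(\partial\Theta+\ell\Phi\,\partial\theta),&\db U_2&=e^\Phi\big(\bar P'+\ell(\Phi-1)\bar z'\big).
\end{align*}
So $U_j\in C^{1,\beta}$. On the axis $\partial\theta=-s\bar z'$ and $\partial\Theta=\ell\bar z'-s\bar P'$. Hence both tangential derivatives are multiples of $v$:
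\[
U_1'(x)=e^\Phi v\bar z',\qquad U_2'(x)=e^\Phi v(\bar P'+\ell\Phi\bar z').
\]
In $F=h_1U_1+h_2U_2-\Xi$ the terms containing $\bar z$ and $\bar P$ cancel, so $F$ is holomorphic. The function $\tilde F(\zeta)=F(\zeta)-\sum_jh_j(\zeta)U_j(x)$ equals $-im$ on the axis, and $\db\tilde F=-\frac12\sum_jh_j(\zeta)U_j'(x)\in C^\beta$. By Lemma~\ref{lem:dbar} it is $C^{1,\beta}$. Define
\begin{equation}\label{eq:H}
H=\partial_x\tilde F+\sum_jh_j(\zeta)U_j'(x)=F'(\zeta)-\sum_jh_j'(\zeta)U_j(x).
\end{equation}
The second expression gives $\db H=-\frac12\sum_jh_j'(\zeta)U_j'(x)$. The first gives the boundary value $-im'+v|z'|^2(W+\bar W+\ell)$. Where $v>0$, Lemma~\ref{lem:had} yields $W+\bar W=\ell/s$.
\end{proof}

On the axis $G:=H^2=\kappa^2v^2-(m')^2$ is real. Extend $G$ by $G(\bar\zeta)=\overline{G(\zeta)}$. Since $v\le C|H|$ on the axis, we get
\begin{equation}\label{eq:G}
|\db G(\zeta)|\le C_0|y|^{\beta-1}\max_{|\xi|\le|\zeta|}|G(\xi)| .
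\end{equation}

\begin{lemma}\label{lem:hw}
There is $r_0=r_0(C_0,\beta)>0$ with the following property. Let $r\le r_0$, and let $G$ be continuous on $\overline{D_r}$, of class $C^1$ off the axis, and satisfy \eqref{eq:G}.
\begin{itemize}
\item[(i)] If $G=O(|\zeta|^n)$ for an integer $n\ge0$, then $|G(\zeta)|\le2|\zeta/r|^n\max|G|$.
\item[(ii)] Either $G\equiv0$, or $G=c\zeta^n(1+o(1))$ with $c\neq0$ and an integer $n\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
ad (i): Let $G_n=G/\zeta^n$. It is bounded and continuous off $0$, so its distributional derivative is $\db G_n=\zeta^{-n}\db G$, which is at most $C_0|y|^{\beta-1}\sup|G_n|$. Let $Z$ be the area Cauchy transform of $\db G_n$. The integral of $|y|^{\beta-1}|\zeta-\xi|^{-1}$ over any disc of radius $d$ is at most $Cd^\beta$, uniformly in $\xi$. So $Z$ is continuous, and $|Z|\le\frac14\sup|G_n|$ if $r_0$ is small. The maximum principle for the holomorphic function $G_n-Z$ gives (i).

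\noindent ad (ii): The same decomposition shows that $G_n$ has a limit at $0$. Suppose the limit is zero and $G_n=O(|\zeta|^\gamma)$, where $\gamma\ge0$ and $\gamma+\beta\ne1$. Summing over dyadic annuli,
\[
|Z(\xi)-Z(0)|\le C|\xi|\int_{D_r}\frac{|y|^{\beta-1}|\zeta|^{\gamma-1}}{|\zeta-\xi|}\,dx\,dy\le C|\xi|^{\min\{1,\gamma+\beta\}},
\]
and $G_n$ obeys the same bound. Starting from $\gamma=0$ we reach $G=O(|\zeta|^{n+1})$. If this happens for every $n$, then $G\equiv0$ by (i).
\end{proof}

\begin{lemma}\label{lem:lewy}
Let $m=0$ on an open interval $I$ contained in a small neighbourhood of $0$. Then $z',\Phi,W$ extend to bounded holomorphic functions on $I\times(-y_0,y_0)$ for some $y_0>0$.
\end{lemma}
\begin{proof}
Put $\psi_3=\psi_2/z'$, so that $\partial(\Xi/z')=\bar zW'+\psi_3'$. Above $I$ we have $\Xi=O(y)$ and $z''=O(y^{\beta-1})$. On $I$ we have $\partial\Xi=-\db\Xi=-\ell|z'|^2/s$. Together with \eqref{eq:axis} this shows that the holomorphic functions
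\[
a_1(\zeta,Z)=-Z\Phi'-\psi',\qquad a_2(\zeta,Z)=-(ZW'+\psi_3')/\ell
\]
satisfy $a_1=s\bar z'+O(y^\beta)$ and $a_2=\bar z'/s+O(y^\beta)$, uniformly on the set
\[
x\in I,\qquad0<y<y_0,\qquad|Z-\overline{z(\zeta)}|<4y\sup|z'| .
\]
For small $y_0$ there is thus a holomorphic root $a=\sqrt{a_1a_2}=\bar z'+O(y^\beta)$ on this set, with $|a_Z|\le Cy^{\beta-1}$.

Solve $Z_y=i\,a(\zeta,Z)$ along vertical lines, starting from $Z=\bar z$ at a small height $y_1$. The solution stays in the set up to the height $y_0$. The function $2\db Z=Z_x-a$ satisfies $(Z_x-a)_y=ia_Z(Z_x-a)$ and is $O(y_1^\beta)$ initially. Since $y^{\beta-1}$ is integrable, it is $O(y_1^\beta)$ everywhere. Along a sequence $y_1\searrow0$ we obtain a holomorphic Lipschitz function $Z$ with $Z=\bar z$ on $I$. Then $\overline{Z(\bar\zeta)}$ continues $z$.

Next, $\tilde s=(a_1/a)(\zeta,Z(\zeta))$ is holomorphic, bounded and bounded away from zero. It has the real boundary values $s$, so it extends by reflection. The formulas $\tilde s(\zeta)-\overline{\Phi(\bar\zeta)}$ and $\ell/\tilde s(\zeta)-\overline{W(\bar\zeta)}$ continue $\Phi$ and $W$.
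\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega$ be stationary with $|\Omega|\ne V$, and let Assumptions~\ref{A} and \ref{B} hold. There is a set $\mathcal T\subset S$ without accumulation points in $S$ such that:
\begin{itemize}
\item[(i)] Each component of $S\setminus\mathcal T$ is a real analytic curve on which $\sigma_M^2$ and $\rho$ are analytic. Either it is contained in $\Ca$, or its peaks are isolated and $\rho=0$ on it.
\item[(ii)] At each point of $\mathcal T$ there are an integer $k\ge0$ and $c_1,c_2>0$ such that, in a suitably oriented arclength $t$,
\[
M-\sigma_M^2=c_1\,t_+^{k+1/2}(1+o(1)),\qquad\rho=c_2\,t_-^{k+3/2}(1+o(1)),
\]
where $t_\pm=\max\{\pm t,0\}$. The integer $k$ is even if $|\Omega|>V$ and odd if $|\Omega|<V$. Near this point $S$ is not $C^{k+1,\gamma}$ for any $\gamma>1/2$.
\item[(iii)] $S$ is locally of class $C^{1,1/2}$.
\end{itemize}
\end{theorem}
\begin{proof}
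ad (i): Apply Lemma~\ref{lem:hw} at a point of $S$. On the axis $G$ is real, and $G>0$ exactly where $v>0$. So there are three cases.

If $G\le0$ on the axis near $0$, then $v=0$ there. Hence $U_1$ is constant on the axis, $\bar z$ is the boundary value of a holomorphic function, and $z$ extends analytically. Also $H$ is holomorphic with boundary values $-im'$, so $m$ is analytic.

If $G>0$ for small $x\ne0$, then $m=0$ near $0$, and Lemma~\ref{lem:lewy} gives analyticity.

Otherwise $G=c\zeta^{2k+1}(1+o(1))$. Then $v>0$ on one side of $0$ and $v=0$ on the other. Let $\mathcal T$ consist of these points. In all three cases a punctured neighbourhood of $0$ is free of them. The alternative in (i) follows from analyticity.

\noindent ad (ii): After a reflection of the plane we may assume $v>0$ for $x>0$, so $c>0$. Since $H$ is continuous and $\kappa$ has the sign of $\ell$,
\[
H=\operatorname{sgn}(\ell)\sqrt c\,\zeta^{k+1/2}(1+o(1)).
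\]
For $x>0$ this is the expansion of $\kappa v$. For $x<0$ it reads $-m'=\operatorname{sgn}(\ell)(-1)^k\sqrt c\,|x|^{k+1/2}(1+o(1))$. As $m\ge0=m(0)$, we get $(-1)^k=\operatorname{sgn}\ell$ and the expansion of $\rho$. If $S$ were $C^{k+1,\gamma}$ with $1/2<\gamma<1$, Schauder theory would give $\sigma_M^2\in C^{k,\gamma}$. Being constant on one side, it would satisfy $M-\sigma_M^2=O(|t|^{k+\gamma})$, a contradiction.

\noindent ad (iii): It suffices to consider a point as in (ii). There $|H|\le C|\zeta|^{1/2}$, and Lemma~\ref{lem:lewy} applies on an interval $(0,r)$. For small $d>0$, Cauchy's estimate gives $|h_j'|\le C/d$ on the disc $|\zeta-d|<d/2$, and $|\kappa'|\le C/d$ on its diameter. On the diameter $H$ is real. After reflection, $|H|\le Cd^{1/2}$ and $|\db H|\le Cd^{-1/2}$ on the disc. So the $C^{1/2}$ seminorms of $H$ and of $v=H/\kappa$ on $|x-d|<d/4$ are bounded independently of $d$. With $v\le Cx_+^{1/2}$ this gives $v\in C^{1/2}$, and hence $\Phi\in C^{1/2}$.

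Shrink the chart so that this holds in $D_2^+$. Apply $\Cc$ to the identity $\varphi+\bar\Phi z+\bar\psi=0$ on $[-2,2]$ and differentiate. We get $\Phi z'+(\Cc(\bar\Phi z))'\in\Co$, and Lemma~\ref{lem:reg} yields $z\in C^{1,1/2}$.
\end{proof}

\begin{corollary}\label{cor:smooth}
If in addition $S$ is $C^\infty$, then it is analytic, and either $S\subset\Ca$ or $\mm(S)=0$. In particular, if $M>\delta$ and all peaks lie on an open arc $S$, such as a fillet, then $S$ is not $C^\infty$.
\end{corollary}
\begin{proof}
A smooth $S$ has $\mathcal T=\emptyset$ by (ii), so (i) applies to all of $S$. In the second situation $\mm(S)=\alpha$, and smoothness would force the compact set $\Ca$ to equal the open arc $S$.
\end{proof}

\section{A partially stressed hole}\label{sec:ex}
We now show that $\mathcal T$ need not be empty. We start from a circular hole which is fully stressed but carries no multiplier, and perturb it with a large even frequency $N$. Constants do not depend on $N$.

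Here $\zeta$ ranges over the upper half plane modulo $2\pi$. We write $F_n$ for the Fourier coefficients of $F$, $\Pi$ for the projection onto the negative modes, and $|D|$ for the multiplier $|n|$. For bounded holomorphic $h$,
\begin{equation}\label{eq:hankel}
\|\Pi(Fh)\|_{C^{1,\beta}}\le C\|F\|_{C^{1,\beta}}\|h\|_\infty ,
\end{equation}
because a dyadic block of $\Pi(Fh)$ involves only frequencies of $F$ of comparable or larger size.

\subsection{Construction}
\paragraph{Radial configuration}
The field $u^0$ with potentials $\varphi=z/2$, $\psi=-1/z$ leaves the unit circle traction free, and its squared von Mises stress is $4b_1-b_2(1-|z|^{-4})$. For large $R$, cut it off logarithmically in $4<|z|<R-3$, keeping $\sigma_M^2<4b_1$. Add a narrow radial bump in $R-3<|z|<R-1$, scaled so that the maximum of $\sigma_M^2$ there is $4b_1$. Call the result $u^*$, and let this maximum be attained at $|z|=r_1$. For $c>0$ put
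\[
\mathcal L(w)=2c\int_{|z|=r_1}B\eps(u^*):\eps(w)\,|dz| .
\]
Let $q^0$ be the radial distributional solution of $-\Div\sigma(q^0)=\mathcal L$ which is traction free at $|z|=1$ and vanishes on $\Gamma:=\{|z|=R\}$. For $|z|<r_1$ it is a multiple of $u^0$.

By Betti's formula this multiple is nonzero if $\mathcal L(w^0)\ne0$ for $w^0=(r-R^2/r)e_r$. This holds for a narrow bump. Indeed, $\eps(u^*)$ at $r_1$ is then close to a nonzero multiple of $e_r\otimes e_r$, and
\[
B(e_r\otimes e_r):\eps(w^0)=6\mu(1+R^2/r^2)+2(\lambda-2\mu)>0 .
\]
We choose $c$ and the sign of the bump so that $q^0=2\mu u^0/(\varkappa+1)$ for $|z|<r_1$.

\paragraph{Shape and state}
Let $v\in C^\beta$ and $m\in C^{1,\beta}$ be small, real, even and $2\pi/N$-periodic. Put
\[
\Phi=\tfrac12(1-v_0)-\sum_{n>0}v_ne^{in\zeta},\qquad z=e^{-i\zeta}(1+Y),\qquad Y=\sum_{n>0}Y_ne^{in\zeta},
\]
so that $s=1-v$ on the axis. Let $\varphi$ be the primitive of $\Phi z'$ with mean zero. We determine the $2\pi/N$-periodic function $Y\in C^{1,\beta}$ from
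\begin{equation}\label{eq:Y}
\Pi(\bar\varphi+\bar z\Phi)=p,\qquad p(\zeta):=\frac{e^{-i(N-1)\zeta}}{2N^2(N-1)} .
\end{equation}
The left hand side is affine in $Y$ and equals $e^{ix}\bar Y$ for $v=0$. By \eqref{eq:hankel} there is a unique solution, and it depends smoothly on $(v,p)$. To first order,
\begin{equation}\label{eq:Ylin}
(n-1)Y_n=-v_n+\tfrac12N^{-2}\delta_{nN}.
\end{equation}
Let $S=z(\mathbb R)$, and let $\Omega$ be the domain between $S$ and $\Gamma$. By \eqref{eq:Y}, the boundary values $-\bar\varphi-\bar z\Phi$ extend to a holomorphic $\psi$ with $\psi+p$ bounded. Then $\theta=0$ on the axis.

We define $u$ by \eqref{eq:km} for $y\le1/N$. In $1/N<y<2/N$ we cut off the term $p$, and in $3<|z|<4$ we pass to $u^*$ with a fixed cut-off function. Then $u$ is the state for $g=0$ and the smooth load $f=-\Div\sigma(u)$, which vanishes near $S$.

\paragraph{Adjoint state}
We need a field $q$ with load $\mathcal L$ and $q=0$ on $\Gamma$ which near $S$ has the form
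\[
q=P-\frac{\bar\theta_2}{\varkappa+1},\qquad\theta_2=\bar P+\bar zW+\psi_3,\qquad W=P'/z',
\]
with $P,\psi_3$ holomorphic and $\Xi:=z'\theta_2=im$ on the axis. Split $im/z'=h_-+h_+$, where $h_-=\Pi(im/z')$ is $C^{1,\beta}$ by \eqref{eq:hankel} and $h_+$ is holomorphic. The field $-\bar h_+/(\varkappa+1)$ has the above form with $P=0$ and $\theta_2=h_+$. So we take $q=q^0-\bar h_+/(\varkappa+1)+q^1$, where $q^1$ solves the homogeneous Lam\'e system with the resulting $C^\beta$ traction on $S$ and smooth values on $\Gamma$. By the symmetry $z\mapsto-z$, the potentials are single valued and no constant arises in $\theta_2$. Transporting $q^1$ to the annulus and using Schauder theory, we see that $W\in C^\beta$ depends smoothly on $(Y,m)$. Lemma~\ref{lem:dbar} gives $\Xi\in C^{1,\beta}$.

At $Y=m=0$ we have $W=1/2$. In the unbounded plate, linearising $\Pi(\bar P+\bar zW)=\Pi(im/z')$ gives
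\begin{equation}\label{eq:Wlin}
W_n=(n-1)(Y_n+m_n),\qquad n\ge N.
\end{equation}
The corresponding perturbation of $q$ decays like $n|z|^{1-n}$. Restoring the condition on $\Gamma$ therefore changes $W$ only by $O(2^{-n})(|Y_n|+|m_n|)$ in $C^\beta$. The mode $n=0$ contributes a constant.

\paragraph{Fixed point}
Suppose $v,m\ge0$ and $vm=0$. Then $\Phi$ extends by reflection across $\{m>0\}$. If $d(x)$ is the distance to $\{m=0\}$, we have $m\le d\,\|m'\|_\infty$ and $|\Phi^{(j)}|\le C\|v\|_{C^\beta}\max\{y,d\}^{\beta-j}$ for $j=1,2$. Hence $m\Phi'$, taken to be zero on $\{m=0\}$, is imaginary and satisfies
\begin{equation}\label{eq:mPhi}
\|m\Phi'\|_{C^\beta}\le C\|m\|_{C^1}\|v\|_{C^\beta},\qquad\Xi\Phi'\to im\Phi'\ \text{ boundedly as }y\searrow0 .
\end{equation}

\begin{lemma}\label{lem:fix}
For large $N$ there are $v,m\ge0$ with $vm=0$, neither identically zero, such that
\[
\mathcal R:=s(W+\bar W)-|z'|^{-2}\,m\Im\Phi'
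\]
equals a constant $\ell=1+o(1)$. With $\|F\|_*=\|F\|_\infty+N^{-\beta}[F]_{C^\beta}$ they satisfy
\begin{gather}
N\|m\|_*+\|m'\|_*+\|v\|_*\le CN^{-2},\label{eq:small}\\
\big\||D|m+Nm_0-2v+N^{-2}\cos Nx\big\|_*\le CN^{-3}.\label{eq:approx}
\end{gather}
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the set of even $2\pi/N$-periodic $F$ with mean zero and $\|F\|_*\le4N^{-2}$. It is convex and compact in the uniform norm. For $F\in\mathcal B$, the coercive variational inequality
\begin{equation}\label{eq:sig}
|D|m+Nm_0-2v=F,\qquad m,v\ge0,\quad vm=0
\end{equation}
has a unique solution $m\in H^{1/2}$, depending continuously on $F$. After harmonic extension it is a thin obstacle problem with a $C^{1,\beta}$ obstacle. For $\beta<1/2$ its solution is $C^{1,\beta}$, with a bound in terms of the obstacle and the $L^2$ norm \cite[Theorem 1]{RS}. Rescaling to the period $2\pi$ gives \eqref{eq:small}.

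The smooth maps $(v,p)\mapsto Y$ and $(Y,m)\mapsto W$ are defined for all small data with the symmetry of the case $N=2$, so their Taylor remainders are uniform in $N$. The data have norm $O(N^{\beta-2})$. By \eqref{eq:Ylin} and \eqref{eq:Wlin}, the linear part of $\mathcal R_n$, $n\ge N$, is $(n-1)m_n-2v_n+\frac12N^{-2}\delta_{nN}$, up to exponentially small terms. With \eqref{eq:mPhi} and \eqref{eq:small} we obtain
\[
\|\mathcal R-\mathcal R_0-F-N^{-2}\cos Nx\|_*\le C(N^{-3}+N^{2\beta-4})\le CN^{-3}.
\]
Thus $F\mapsto F-\mathcal R+\mathcal R_0$ maps $\mathcal B$ into itself. It is continuous. Indeed, $(v,m)$ depends continuously on $F$ with the exponent $\beta/2$, and so do $Y$ and $W$. The term $m\Phi'$ converges on $\{m>0\}$ by reflection, and it is bounded by $Cm^\beta$.

Schauder's theorem gives a fixed point. For it $\mathcal R$ is constant and \eqref{eq:approx} holds, so $F\ne0$. Averaging \eqref{eq:sig} gives $Nm_0=2v_0$. Hence if one of $m,v$ vanished identically, so would the other, and then $F=0$.
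\end{proof}

\subsection{Verification}
Let $v,m$ be as in Lemma~\ref{lem:fix}, and let $\omega$ be a thin neighbourhood of $\Gamma$.

\begin{lemma}\label{lem:max}
For large $N$ we have $M=4b_1$, and $\sigma_M^2<4b_1$ in $\Omega\cap\{|z|\le4\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dbar}, the stress for $|z|\le4$ differs from the unperturbed stress at the same $\zeta$ by $O(N^{\beta-2})=o(1/N)$. This settles the region $y\ge1/N$.

Now let $0<y<1/N$. With $\theta_z=\partial\theta/z'$ we have
\[
\sigma_M^2=(4b_1-b_2)s^2+b_2|\theta_z|^2,\qquad|\theta_z|=e^{-2y}+o(1/N).
\]
The function $v=1-s$ is positive and harmonic in the half plane, so $2y|\Phi'|=y|\nabla v|\le v$. Put
\[
\Lambda=\log\theta_z+2iy\,\Phi'\bar z'/\partial\theta .
\]
Since $\db\partial\theta=\Phi'\bar z'$, we get $\db\Lambda=2iy\Phi'\,\db(\bar z'/\partial\theta)=O(y^{\beta-1}v(\zeta))$. Write $\Re\Lambda=h+e$, where
\[
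e(\zeta)=\frac1\pi\Re\int_{0<\Im\xi<1/N}\db\Lambda(\xi)\Big(\frac1{\zeta-\xi}-\frac1{\bar\zeta-\xi}\Big)dA(\xi).
\]
Then $h$ is harmonic and $e=0$ on the axis. For real $t$ we have
\[
\int_{0<\Im\xi<1/N}\frac{(\Im\xi)^\beta\,dA(\xi)}{|\xi-t|^2|\xi-\zeta||\xi-\bar\zeta|}\le\frac{CN^{-\beta}}{|\zeta-t|^2}.
\]
To see this, note that either $|\xi-t|$ or both of the other two distances are at least $|\zeta-t|/2$, and that the remaining factor has integral $O(N^{-\beta})$. Inserting the Poisson formula for $v(\xi)$, we obtain $|e|\le CN^{-\beta}v$.

On the axis $h=\log s\le-v$. On $y=1/N$ we have $h=-2/N+o(1/N)\le-v$. So $h\le-v$ in the strip, and
\[
\log|\theta_z|\le-v+CN^{-\beta}v+v/|\theta_z|\le CN^{-\beta}v .
\]
Therefore $\sigma_M^2\le4b_1-(4b_1-b_2-CN^{-\beta})v<4b_1$.
\end{proof}

\begin{lemma}\label{lem:stat}
Let $\mm$ be the sum of $c\,|dz|$ on $|z|=r_1$ and the image of $m\,dx/(16b_1)$ on $S$. Then \eqref{eq:kkt} holds.
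\end{lemma}
\begin{proof}
If $X$ has compact support in $\Omega$, then $Q[X,\dot u]=X\cdot\nabla\sigma_M^2$ vanishes on $\Ca$. So let $X$ be supported near $S$. The field $\hat u=\dot u-\nabla uX$ solves the homogeneous Lam\'e system and vanishes on $\Gamma$. The functions attached to it by \eqref{eq:km} are
\[
\hat\theta=\dot\theta-X\theta_z-\bar Xs,\qquad\hat\Phi=\dot\Phi-X\Phi'/z' .
\]
The material derivatives $\dot\theta,\dot\Phi$ are continuous up to $S$. There $\dot\theta=0$, so $\hat\theta=-2is\Im(\bar Xz')/z'$, and $Q[X,\dot u]=16b_1s\Re\dot\Phi$. Betti's formula outside the curve $z(\mathbb R+iy)$ gives, by \eqref{eq:km},
\[
\mathcal L(\hat u)=\int\big(\sigma(\hat u)\nu\cdot q-\sigma(q)\nu\cdot\hat u\big)|dz|=\Im\int_0^{2\pi}(\hat\theta P'-\Xi\hat\Phi)(x+iy)\,dx .
\]
Letting $y\searrow0$ and using \eqref{eq:mPhi}, we find
\[
\mathcal L(\hat u)+\int_0^{2\pi}m\Re\dot\Phi\,dx=-\int_0^{2\pi}\mathcal R\Im(\bar Xz')\,dx=-\ell\int_\Omega\Div X.\qedhere
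\]
\end{proof}

\begin{theorem}\label{thm:ex}
For all $\lambda,\mu>0$ there are smooth loads, parameters $V,\alpha,\delta$ and a stationary shape $\Omega$ with $|\Omega|>V$ as follows. It is a clamped disc with one hole, whose boundary $S$ satisfies Assumptions~\ref{A} and \ref{B}. The set $\mathcal T$ is nonempty and $k=0$ at each of its points. In particular, $S$ is fully stressed only in part, and it is $C^{1,1/2}$ but not $C^{1,\gamma}$ for any $\gamma>1/2$.
\end{theorem}
\begin{proof}
Take the above shape with $V=|\Omega|-\ell/2$, $\alpha=\mm(K)$ and $0\le\delta<4b_1$. By Lemmas~\ref{lem:max} and \ref{lem:stat} it is stationary and both assumptions hold. Since neither $v$ nor $m$ vanishes identically, Theorem~\ref{thm:main} gives $\mathcal T\neq\emptyset$. It remains to show $k=0$ for large $N$.

Define $\Theta$ by \eqref{eq:ThXi} with $\psi_1'=\Phi'\psi_3-W\psi'$. Then $\partial\Theta=\Phi'\Xi/z'-W\partial\theta$ is bounded near the axis, and $\partial_x\Theta\to\bar z'(\mathcal R-\ell)=0$ as $y\searrow0$. After adding a constant, $\Theta=0$ on the axis, and $\Theta\in C^{1,\beta}$ by Lemma~\ref{lem:dbar}. So the construction of Lemma~\ref{lem:H} works in the whole half plane, and \eqref{eq:H} becomes
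\[
H=\sum_jh_j\partial U_j-\partial\Xi+\sum_jh_j'(\zeta)\big(U_j(\zeta)-U_j(x)\big).
\]
This function is periodic. It is bounded uniformly in $N$ for $y\le(\log N)/N$, since $p'$ is bounded there. Moreover $|H|\le CN^{-2}$ on the axis and $|\db H|\le CN^{-2}y^{\beta-1}$. Subtract the periodic Cauchy transform of $\db H$, which is $O(N^{-2})$. The three lines theorem then gives $|H|\le CN^{-2}e^{2Ny}$.

Hence $H^N(\zeta):=N^2H(\zeta/N)$ is uniformly bounded for $y\le1$, and its square satisfies \eqref{eq:G} around every real point with a uniform constant. Suppose that for infinitely many $N$ we have $k\ne0$ at some point $x_N/N$, with $x_N\in[0,2\pi]$. As $k$ is even, $2k+1\ge5$. So Lemma~\ref{lem:hw} gives $|H^N(x)|^2\le C|x-x_N|^5$.

By \eqref{eq:small} and \eqref{eq:approx}, a subsequence of $H^N$ converges uniformly on the axis to $H^\infty=2\tilde v-i\tilde m'$, where $|D|\tilde m+\tilde m_0-2\tilde v=-\cos x$. For $n\ge1$ the coefficient of $e^{-inx}$ in $H^\infty$ is $2\tilde v_n-n\tilde m_n=\frac12\delta_{n1}$. Being real, $(H^\infty)^2$ is therefore a trigonometric polynomial of degree exactly two. It cannot have a zero of order five, which is a contradiction.
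\end{proof}

\section{Conclusion and outlook}
In the plane, the optimality condition of \cite{BS} determines the local structure of the peak set on a traction-free boundary. Two consequences are relevant for computations. A shape with a single peak on such a boundary can always be improved, and a stationary fillet containing all peaks cannot be smooth unless the target volume is met exactly.

We have assumed $C^{1,\beta}$ regularity from the start and have excluded interior peaks accumulating at the boundary. For $|\Omega|=V$ only Theorem~\ref{thm:mult} and Corollary~\ref{cor:single} are available. The shape of Section~\ref{sec:ex} is proved to be stationary, and we have not examined whether it is a local minimiser. The three-dimensional problem remains open.

\end{document}
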